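\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\eps{\varepsilon}
\def\R{\mathbb R}
\def\G{\mathcal G}
\def\Ob{\mathcal O}
\def\dv{\operatorname{div}}

\title{What the one-shot topological gradient reconstructs in a
Stokes--Brinkman flow, and how well a small obstacle can be located}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a small obstacle in a planar Stokes--Brinkman flow from
one internal measurement of the velocity. The one-shot method of Hrizi, Malek and
Hassine approximates the obstacle by a sublevel set of the topological gradient.
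We prove that, on the scale of the obstacle and whatever its shape, the only
nontrivial bounded limits of these sets are ellipses of axis ratio $\sqrt3$
aligned with the flow. The relative error for a small disc is asymptotically at
least $1/3$, and for almost every position the obstacle is missed altogether.
We then determine what any method can achieve in Gaussian white noise. For an
obstacle of size $\eps$, with $L=\log(1/\eps)$, the critical noise levels for its
presence, size, position and shape are $1/L$, $1/L^2$, $\eps/\sqrt L$ and
$\eps/L$. A one-shot estimator built from the same adjoint state locates the
obstacle with the exact asymptotic minimax constant. Its confidence regions are
again ellipses of axis ratio $\sqrt3$.
\end{abstract}

\tableofcontents

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
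We consider the problem of finding a solid obstacle in a planar porous medium
$\Omega$ from a measurement $\psi^d$ of the fluid velocity inside $\Omega$.
Hrizi, Malek and Hassine \cite{HMH} proposed a non-iterative method for it. One
computes the unobstructed flow $\psi_0$ and an adjoint state $\vartheta_0$, forms
the topological gradient
\[
\G=\psi_0\cdot\vartheta_0
\]
of the least-squares misfit, and returns a sublevel set of $\G$. Their
experiments suggest that the method works best for small obstacles and tolerates
a good deal of noise. The same strategy has since been applied to the
Navier--Stokes equations \cite{HOH}. We ask which sets this method actually
returns when the obstacle is small, and how they compare with the information
contained in the data.

Topological expansions for Stokes and Brinkman flows were derived in
\cite{GS,HM,CCG}. They describe the effect on the misfit of a small trial hole,
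and do not relate the level sets of $\G$ to the true obstacle. Rigorous results
on that relation mostly concern waves. For the Helmholtz equation, localization
of a small inclusion and sensitivity to noise are analysed in \cite{AGJK}, and
the sign of the topological derivative is studied in \cite{BBC,BC}. Two works
are closest to ours. Ammari \emph{et al.} \cite{ABG} found that in elasticity
the topological derivative need not peak at the inclusion, and corrected it by a
weighting. Afraites \emph{et al.} \cite{AHHR} proved a central limit theorem for
a topological gradient computed from repeated noisy measurements. We know of no
earlier result that identifies the level sets on the scale of the obstacle, or
that proves a method of this kind to be optimal among all estimators.

Our first result is an expansion of $\G$ near an arbitrary obstacle of size
$\eps$ at a point $z$. With the first axis along $\psi_0(z)$ and
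$L=\log(1/\eps)$, it reads
\[
\G(z+\eps y)=\G(z)+\eps\nabla\G(z)\cdot y
+\eps^2\Big[\frac{|\psi_0(z)|^2}{4\nu}\,(y_1^2+3y_2^2)+O(1/L)\Big],
\]
where $\nu$ is the viscosity. The quadratic term does not depend on the
obstacle. Hence the only shape that the method can reproduce in the limit is an
ellipse of axis ratio $\sqrt3$ aligned with the flow. For $z$ outside a null set
the linear term dominates, and the method does not find the obstacle at all.

Our second result concerns data corrupted by white noise of level $\delta$. We
find the following critical levels. Each is proved by giving a procedure and a
matching lower bound for all procedures.
\begin{center}
\begin{tabular}{l|c}
what is recovered & critical noise level\\ \hline
presence of the obstacle & $1/L$\\
diameter, up to a bounded factor & $1/L^2$\\
position, up to $O(\eps)$ & $\eps/\sqrt L$\\
shape & $\eps/L$
\end{tabular}
\end{center}
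For $\eps/\sqrt L\ll\delta\ll1/L$ we also find the exact optimal error in the
position. It is asymptotically Gaussian, with standard deviation
\[
\frac{\delta L}{|\psi_0(z)|\sqrt{\pi\log(1/(\delta L))}}
\]
along the flow, and $\sqrt3$ times less across it. It is attained by a one-shot
estimator that knows neither the shape nor the size of the obstacle, and it
cannot be improved by an estimator that knows both.

Several ingredients come from elsewhere. The drag of a small planar body is
classically independent of its shape to leading order; see \cite{Al,GS}. Our
estimator standardizes the adjoint state by its covariance, as is done for dipole
localization in electroencephalography \cite{PM}. Logarithmic corrections to the
parametric rate are known for location families that just fail to be regular
\cite{Wo,IH}. We also use standard chaining and peeling arguments \cite{VW}.

Section \ref{s2} fixes the notation and recalls the one-shot method. Section
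\ref{s3} contains estimates on the Green tensor and on the flow past a small
obstacle. The level sets of $\G$ are analysed in Section \ref{s4} and noisy data
in Section \ref{s5}. Section \ref{s6} discusses the scope of the results.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The problem setting}\label{s2}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Notation}
Function spaces may be vector valued. We write $\langle\cdot,\cdot\rangle$ and
$\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$, $B(x,s)$ for an
open disc, and $|A|$ for the area of a set $A$. Throughout, $\eps$ is small and
$L=\log(1/\eps)$. For $h\in\R^2$ let
\[
M(h)=3|h|^2I-2\,h\otimes h,\qquad\text{so that}\qquad
F\cdot M(h)F=h\cdot M(F)h\ge|F|^2|h|^2 .
\]
We put $m(s)=s\sqrt{\log(\mathrm e+1/s)}$ and $m(0)=0$. This function is
increasing, $m(s)/s$ is decreasing, and
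\begin{equation}\label{mod}
\tau\, m(s)\le m(\tau s)\le C\tau^{1/2}m(s)\qquad(0<\tau\le1).
\end{equation}
A divergence-free $H^1$ field on a disc has the form $\nabla^\perp\Psi$ with
$\Psi\in H^2$. To \emph{cut it off} means to replace it by
$\nabla^\perp(\chi\Psi)$, where $\chi$ is a smooth cutoff function.

\subsection{The studied problem}
Let $\Omega\subset\R^2$ be a bounded connected Lipschitz open set. Its boundary
is the disjoint union of $\Gamma$ and $\Sigma$, and $\Gamma$ has nonempty relative
interior. Fix $\nu,\alpha>0$ and a traction $g$ on $\Sigma$. The flow past a
compact obstacle $K\subset\Omega$ solves
\[
\left\{
\begin{array}{rll}
-\nu\Delta\psi+\alpha\psi+\nabla p=0,\quad \dv\psi&=0&\text{in }\Omega\setminus K,\\
\psi&=0&\text{on }\Gamma\cup K,\\
(2\nu e(\psi)-pI)\mathbf n&=g&\text{on }\Sigma,
\end{array}\right.
\]
where $e(\psi)$ is the symmetric gradient. For the weak formulation let
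\[
X=\{v\in H^1(\Omega):\ \dv v=0,\ v|_\Gamma=0\},\qquad
a(u,v)=\int_\Omega 2\nu\, e(u):e(v)+\alpha\, u\cdot v .
\]
By Korn's inequality, $a$ is an equivalent scalar product on $X$. Everything
below also holds with $\nu\nabla u:\nabla v$ as the first term. The unobstructed
flow $\psi_0\in X$ is defined by $a(\psi_0,v)=\int_\Sigma g\cdot v$ for all
$v\in X$. We assume that the right side is continuous on $X$ and that
$\psi_0\not\equiv0$.

Let $X_K$ be the closure of the set of fields in $X$ that vanish near $K$, and
let $\Pi_K$ be the $a$-orthogonal projection onto $X_K^\perp$. The disturbance
caused by $K$ and the flow past $K$ are
\[
u_K=\Pi_K\psi_0,\qquad \psi_K=\psi_0-u_K\in X_K .
\]

Define $S:L^2(\Omega)\to X$ by $a(Sf,v)=\langle f,v\rangle$ for all $v\in X$. It
is self-adjoint on $L^2(\Omega)$. The adjoint state and the topological gradient
of \cite{HMH} are
\begin{equation}\label{TG}
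\vartheta_0=-2S(\psi_0-\psi^d),\qquad \G=\psi_0\cdot\vartheta_0 .
\end{equation}
The one-shot method takes a minimum point of $\G$ as the position of the obstacle
and a set $\{\G\le\lambda\}$ as its shape. Our results hold for every rule for
choosing $\lambda$.

We fix a compact set $Q\subset\Omega$, put
$d=\frac14\operatorname{dist}(Q,\partial\Omega)$, and fix $c_0\in(0,\frac14]$.
For $z\in Q$ the admissible obstacles are
\[
\Ob(z,\eps)=\{K\subset\overline B(z,\eps)\text{ compact}:\ K\text{ has a connected
subset of diameter}\ge c_0\eps\}.
\]
No regularity is required, and $K$ may have any number of components. Constants
may depend on $\Omega,\Gamma,\nu,\alpha,g,Q,c_0$, but not on $\eps$, $z$ or $K$.
For $K\in\Ob(z,\eps)$ we have
\begin{equation}\label{poinc}
[v]:=\eps^{-1}\|v\|_{L^2(B(z,4\eps))}\le C\|\nabla v\|_{L^2(B(z,4\eps))}
\qquad(v\in X_K).
\end{equation}
Indeed, $K$ meets every line of some strip of width $c_0\eps$. Integration along
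these lines bounds $v$ on a fixed fraction of the disc, and the
Poincar\'e--Wirtinger inequality gives \eqref{poinc}.

A \emph{free flow} in an open set is a divergence-free solution of
$-\nu\Delta v+\alpha v+\nabla p=0$ there. It satisfies
$\Delta(\alpha-\nu\Delta)v=0$. It is therefore analytic and obeys the usual
scaled interior estimates on discs of bounded radius.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminary results}\label{s3}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We first describe the kernels of $S$ and $S^2$. For $j=1,2$ let $E_j$ be the
matrix function on $\R^2$ with Fourier transform
$(I-\xi\otimes\xi/|\xi|^2)(\alpha+\nu|\xi|^2)^{-j}$.

\begin{lemma}\label{kern}
The operators $S$ and $S^2$ have kernels $G$ and $N$ with the following
properties.

{\rm(a)} $G(x,y)=E_1(x-y)+G_0(x,y)$, where $G_0$ is analytic in
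$\Omega\times\Omega$ and $y\mapsto G_0(\cdot,y)$ is smooth from $\Omega$ to
$L^2(\Omega)$. For bounded $h$,
\[
E_1(h)=-\frac{\log|h|}{4\pi\nu}\,I+O(1),\qquad
\nabla^jE_1(h)=O(|h|^{-j})\quad(j=1,2).
\]
Moreover, $S$ is continuous from $L^4(\Omega)$ to $W^{2,4}_{\rm loc}(\Omega)$.

{\rm(b)} The map $x\mapsto N(x,x)$ is analytic, and
\[
N(x,y)=\frac{\log|x-y|}{32\pi\nu^2}\,M(x-y)+N_0(x,y),\qquad
N_0\in C^3(\Omega\times\Omega).
\]
\end{lemma}

\begin{proof}
The functions
\[
\Phi_1=\frac{|h|^2\log|h|}{8\pi\nu},\qquad
\Phi_2=-\frac{|h|^4\log|h|}{128\pi\nu^2}
\]
are fundamental solutions of $\nu\Delta^2$ and $-\nu^2\Delta^3$. Write $\nabla^2$
for the Hessian. The Fourier transform of $E_j-(\nabla^2-I\Delta)\Phi_j$ is
$O(|\xi|^{-2j-2})$ for $|\xi|>1$, so this difference is of class $C^{2j-1}$.
Direct computation gives
\begin{align*}
(\nabla^2-I\Delta)\Phi_1&=\frac1{4\pi\nu}\Big(-\log|h|\,I+\frac{h\otimes h}{|h|^2}-\frac32I\Big),\\
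(\nabla^2-I\Delta)\Phi_2&=\frac{\log|h|}{32\pi\nu^2}\,M(h)+\text{a quadratic polynomial}.
\end{align*}
This gives the estimates on $E_1$ and $\nabla E_1$. The one on $\nabla^2E_1$
follows by interior estimates.

For $f\in L^2(\Omega)$, the field $Sf-E_1*f$ is a free flow in $\Omega$ of norm at
most $C\|f\|$. All its derivatives are thus locally bounded by $C\|f\|$. By the
Riesz representation theorem and symmetry, this defines $G_0$ as a smooth
$L^2$-valued map. The $L^4$ bound follows from Mikhlin's multiplier theorem
applied to $E_1$.

Let $P=\Delta(\alpha-\nu\Delta)^2$ and $f\in C_c^\infty(\Omega)$. Then
\[
(\alpha-\nu\Delta)(S^2f-E_2*f)=Sf-E_1*f-\nabla p
\]
for some $p$, which is harmonic because all the other terms are divergence free.
Hence $P_x$ annihilates $G_0$ and $N(x,y)-E_2(x-y)$. By symmetry so does $P_y$.
The operator $P_x+P_y$ is elliptic on $\R^4$ and has constant coefficients, so
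both kernels are analytic. This completes the proof of (a) and (b).
\end{proof}

Let $G_x:\R^2\to L^2(\Omega)$ be the map $F\mapsto G(\cdot,x)F$, which gives the
flow driven by a point force $F$ at $x$. Then
\[
(Sf)(x)=G_x^*f,\qquad N(x,y)=G_x^*G_y .
\]
Because of the logarithmic singularity, $G_x$ is injective, and $G_xF=G_yF'$ with
$x\ne y$ forces $F=F'=0$. In particular $N(x,x)$ is positive definite. By Lemma
\ref{kern}(b), uniformly for $x,y$ in compact subsets of $\Omega$,
\begin{equation}\label{incr}
\|(G_x-G_y)F\|^2=\frac{\log(1/|x-y|)}{16\pi\nu^2}\,F\cdot M(x-y)F+O(|x-y|^2|F|^2).
\end{equation}

Suppose that $f$ is supported in $\overline B(z,3\eps)$, that
$\eps^2\|f\|_\infty\le C/L$, and let $F=\int f$. Then
\begin{equation}\label{logint}
\int\log|x-y|\,f(y)\,dy=F\log(\eps+|x-z|)+O(1/L)\qquad(x\in\R^2).
\end{equation}
With Lemma \ref{kern}(a) this gives, for $x\in B(z,d)$,
\begin{equation}\label{Sf}
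Sf(x)=-\frac{\log(\eps+|x-z|)}{4\pi\nu}F+O(1/L),\qquad
|\nabla Sf(x)|\le\frac C{L(\eps+|x-z|)} .
\end{equation}
The next lemma replaces an arbitrary obstacle by such a force.

\begin{lemma}\label{force}
Let $K\in\Ob(z,\eps)$. Let $\varphi\in X$ be a free flow in $B(z,d)$ with
$\|\varphi\|_{H^1}\le1$. Then $\Pi_K\varphi=Sf+w$, where $f\in L^\infty(\Omega)$
and $w\in X$ are supported in $\overline B(z,3\eps)$, and
\begin{gather}
\eps^2\|f\|_\infty+\|\nabla w\|\le C/L,\label{fw}\\
F_K[\varphi]:=\int f=\frac{4\pi\nu}L\varphi(z)+O(L^{-2}),\label{drag}\\
\|\Pi_K\varphi-G_zF_K[\varphi]\|\le C\eps/\sqrt L.\label{point}
\end{gather}
For fixed $z$ and $\eps$, the field $f$ is a continuous linear function of
$\varphi-\Pi_K\varphi\in L^2(\Omega)$, and this function does not depend on $K$.
\end{lemma}

\begin{proof}
Write $B_j=B(z,j\eps)$, $A=\overline B_3\setminus B_2$ and
$\psi=\varphi-\Pi_K\varphi$.

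\emph{Step 1: a cutoff.} Let $v\in X$ be such that $\varphi-v$ is $a$-orthogonal
to all fields of $X$ that vanish near $\overline B_1$. Then $v$ is a free flow in
$B_4\setminus\overline B_1$. Normalize its pressure $p$ and its stream function
$\Psi$ to have mean zero on $A$. Let $\chi$ be a rescaled smooth cutoff, equal to
$0$ on $B_2$ and to $1$ outside $B_3$. Put $Tv=\nabla^\perp(\chi\Psi)$ in $B_4$
and $Tv=v$ elsewhere, and let
\[
f_v=(\nu\Delta-\alpha)Tv-\nabla(\chi p)\quad\text{in }B_4 .
\]
Then $Tv\in X_K$, and $f_v$ is supported in $A$. Interior estimates give
\begin{equation}\label{cut}
\eps^2\|f_v\|_\infty+[Tv]+\|\nabla Tv\|_{L^2(B_3)}\le C[v].
\end{equation}
We claim that $\varphi-Tv=Sf_v$. By cutting off, any test field in $X$ is the sum
of one that vanishes on $B_3$ and one with compact support in $B_4$. For the
first, both sides of the weak formulation vanish. For the second, they agree by
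integration by parts.

\emph{Step 2: the flow near $K$ is of size $1/L$.} Choose $f_0$ supported in
$B_1$, with $\int f_0=4\pi\nu\varphi(z)/L$ and $\eps^2\|f_0\|_\infty\le C/L$. By
\eqref{Sf}, the field $v_0=\varphi-Sf_0$ is $O(1/L)$ on $B_4$. Step 1 applies to
it. Since $v_1=\psi-Tv_0$ belongs to $X_K$, \eqref{cut} and \eqref{poinc} give
\[
a(v_1,v_1)=a(\varphi-Tv_0,v_1)=\langle f_{v_0},v_1\rangle
\le\frac CL[v_1]\le\frac CL\|\nabla v_1\| .
\]
Hence $[\psi]+\|\nabla\psi\|_{L^2(B_3)}\le C/L$.

\emph{Step 3: conclusion.} Apply Step 1 to $\psi$, and put $f=f_\psi$ and
$w=T\psi-\psi$. Then $\Pi_K\varphi=Sf+w$, and \eqref{fw} holds. Since
$T\psi(z)=0$, we have $\varphi(z)=Sf(z)$, and \eqref{Sf} gives \eqref{drag}.
Finally, \eqref{incr} and Poincar\'e's inequality give
\[
\|Sf-G_zF_K[\varphi]\|\le\int\|(G_y-G_z)f(y)\|\,dy\le Cm(\eps)/L,
\qquad \|w\|\le C\eps/L .
\]
This proves \eqref{point}. The last assertion follows from \eqref{cut}.
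\end{proof}

A compactly supported divergence-free field has integral zero. Therefore
\begin{equation}\label{intr}
F_K[\varphi]\cdot c=a(\Pi_K\varphi,v)\quad\text{whenever $v\in X$ equals the
constant $c$ on }B(z,4\eps).
\end{equation}
We abbreviate $F_K=F_K[\psi_0]$. The remainder in \eqref{drag} may be much larger
than the noise, so we need to know that it varies slowly under translations.

\begin{lemma}\label{transl}
If $K\in\Ob(z,\eps)$, $z+h\in Q$ and $|h|\le d$, then $|F_{K+h}-F_K|\le C|h|/L$.
\end{lemma}

\begin{proof}
Write $u_{K+h}=Sf+w$ as in Lemma \ref{force}. Put $\tilde f=f(\cdot+h)$,
$\tilde w=w(\cdot+h)$ and $\tilde u=S\tilde f+\tilde w$. On $B(z,2d)$ let
\[
\varphi=\big(\psi_0(\cdot+h)-\psi_0\big)-\big((Sf)(\cdot+h)-S\tilde f\big).
\]
The terms involving $E_1$ cancel, so $\varphi$ is a free flow with $C^1$ norm
$O(|h|)$. Cut it off outside $B(z,d)$ to obtain $\varphi\in X$ with
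$\|\varphi\|_{H^1}\le C|h|$.

On $B(z,d)$ we have $\psi_0+\varphi-\tilde u=\psi_{K+h}(\cdot+h)$. On that disc
this field is an $H^1$ limit of divergence-free fields vanishing near $K$.
Cutting off the approximation errors shows that $\psi_0+\varphi-\tilde u\in X_K$.

Next let $v\in X$ vanish near $K$. Cut it off to obtain $v'$, supported in
$B(z,d)$ and equal to $v$ on $B(z,d/2)$. Then
\[
a(\tilde u,v)=\langle\tilde f,v'\rangle+a(\tilde w,v')=a(u_{K+h},v'(\cdot-h))=0 .
\]
Hence $\tilde u=\Pi_K(\psi_0+\varphi)$. By \eqref{intr},
$F_{K+h}=\int\tilde f=F_K+F_K[\varphi]$. Now apply \eqref{drag} to $\varphi$.
\end{proof}

For $z\in Q$ and $\varrho\in C(\mathbb S^1)$ with $0<\varrho<d$, let
$K(z,\varrho)=\{z+s\theta:\ \theta\in\mathbb S^1,\ 0\le s\le\varrho(\theta)\}$.

\begin{lemma}\label{cont}
The map $(z,\varrho)\mapsto\psi_{K(z,\varrho)}$ is continuous with values in
$H^1(\Omega)$.
\end{lemma}

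\begin{proof}
Let $(z_n,\varrho_n)\to(z,\varrho)$, let $\psi_n$ be the corresponding flows, and
put $K=K(z,\varrho)$. The sequence $\psi_n$ is bounded. Any weak limit point
$\psi$ vanishes in the interior of $K$, so we may take its stream function $\Psi$
to vanish on $K$. The functions $\Psi_s(x)=\Psi(z+s(x-z))$ vanish near $K$ for
$s<1$, and tend to $\Psi$ in $H^2(B(z,2d))$ as $s\uparrow1$. Adding to $\psi$ a
cutoff of $\nabla^\perp(\Psi_s-\Psi)$ shows that $\psi\in X_K$.

A field vanishing near $K$ is a test field for $\psi_n$ when $n$ is large. Hence
$\psi=\psi_K$. The convergence is strong because
$a(\psi_n,\psi_n)=a(\psi_0,\psi_n)\to a(\psi_K,\psi_K)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Analysis of the topological gradient}\label{s4}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
In this section the data are exact, that is, $\psi^d=\psi_K$. We set
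\[
k(x,y)=\psi_0(x)\cdot N(x,y)\psi_0(y),\qquad \kappa(x)=k(x,x),\qquad
Z=\{x\in\Omega:\nabla\kappa(x)=0\},
\]
and $q_z(y)=y\cdot M(\psi_0(z))y$. With the first axis along $\psi_0(z)$, we have
$q_z(y)=|\psi_0(z)|^2(y_1^2+3y_2^2)$.

\begin{lemma}\label{null}
The set $Z$ has measure zero and contains the zeros of $\psi_0$.
\end{lemma}

\begin{proof}
The function $\kappa(x)=\|G_x\psi_0(x)\|^2$ is analytic and nonnegative, and it
vanishes exactly where $\psi_0$ does. It remains to exclude $\kappa\equiv c^2>0$.

The singular values of the embedding $H^1(\Omega)\subset L^2(\Omega)$ are
$O(j^{-1/2})$, so the eigenvalues of $S$ are $O(1/j)$. Thus $S$ is a
Hilbert--Schmidt operator, and $x\mapsto\|G_x\|$ belongs to $L^2(\Omega)$. Let $U$
be the intersection of $\Omega$ with a small disc centred at a relative interior
point of $\Gamma$, and let $d_\Omega$ be the distance to $\partial\Omega$. By
Hardy's inequality, $\psi_0/d_\Omega\in L^2(U)$. If $\kappa\equiv c^2$, then
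$c/d_\Omega\le\|G_x\|\,|\psi_0|/d_\Omega\in L^1(U)$. This is false, because
$1/d_\Omega$ is not integrable near a Lipschitz boundary.
\end{proof}

We now expand $\G$ on the scale of the domain and on the scale of the obstacle.

\begin{theorem}\label{expansion}
Let $z\in Q$ and $K\in\Ob(z,\eps)$. Then
\begin{equation}\label{macro}
\Big\|\G+\frac{8\pi\nu}L\,k(\cdot,z)\Big\|_{C^1(Q)}\le\frac C{L^2},\qquad
\nabla\G(z)=-\frac{4\pi\nu}L\nabla\kappa(z)+O(L^{-2}).
\end{equation}
Moreover, for every $R>0$ and all sufficiently small $\eps$,
\begin{equation}\label{micro}
\frac{\G(z+\eps y)-\G(z)-\eps\nabla\G(z)\cdot y}{\eps^2}
=\frac{q_z(y)+\mathcal R(y)}{4\nu},\qquad
\|\mathcal R\|_{C^1(\overline B(0,R))}\le\frac{C_R}L .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{TG} and Lemma \ref{force},
\[
\vartheta_0=\vartheta_1-2Sw,\qquad \vartheta_1(x)=-2\int N(x,y)f(y)\,dy .
\]
Sobolev's inequality gives $\|w\|_{L^4}\le C\eps^{1/2}/L$. By Lemma
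\ref{kern}(a), $Sw$ is $O(\eps^{1/2}/L)$ in $W^{2,4}_{\rm loc}$, and so in
$C^1_{\rm loc}$. The kernels $N$ and $\nabla_xN$ are locally H\"older continuous
with exponent $\frac12$. Hence, by \eqref{drag},
\begin{equation}\label{theta}
\vartheta_0=-\frac{8\pi\nu}LN(\cdot,z)\psi_0(z)+O(L^{-2})
\quad\text{in }C^1_{\rm loc}(\Omega).
\end{equation}
This proves \eqref{macro}, since $\nabla\kappa(z)=2\nabla_xk(z,z)$ by symmetry.

The second derivatives of $M$ are constant matrices, and Lemma \ref{kern}(b)
gives
\[
\partial_{x_i}\partial_{x_j}N(x,y)=\frac{\log|x-y|}{32\pi\nu^2}\,\partial_i\partial_jM+O(1).
\]
By \eqref{logint} and \eqref{drag} we obtain, on $B(z,R\eps)$,
\[
\partial_i\partial_j\vartheta_1=\frac L{16\pi\nu^2}(\partial_i\partial_jM)F_K+O_R(1/L)
=\frac1{4\nu}(\partial_i\partial_jM)\psi_0(z)+O_R(1/L).
\]
The terms of $\nabla^2\G$ in which a derivative falls on $\psi_0$ are $O(1/L)$ by
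\eqref{theta}. The function $y\mapsto(\nabla^2Sw)(z+\eps y)$ is $O(1/L)$ in
$L^4(B(0,R))$. Since $q_z(y)=\psi_0(z)\cdot M(y)\psi_0(z)$, it follows that
$\|\nabla^2\mathcal R\|_{L^4(B(0,R))}\le C_R/L$. Both $\mathcal R$ and
$\nabla\mathcal R$ vanish at the origin, so Morrey's inequality gives
\eqref{micro}.
\end{proof}

When $\psi_0(z_0)\neq0$, let $\mathcal E(z_0)$ be the family of all translates and
dilates of $\{q_{z_0}\le1\}$. These are the ellipses whose major axis is parallel
to $\psi_0(z_0)$ and is $\sqrt3$ times the minor axis. The next theorem is the
main result of this section.

\begin{theorem}\label{ellipse}
Let $z_0$ be an interior point of $Q$ with $\psi_0(z_0)\ne0$. Consider sequences
$\eps\to0$, $z\to z_0$ and $K\in\Ob(z,\eps)$, and arbitrary levels $\lambda$.

{\rm(i)} Along a subsequence, the sets $\eps^{-1}(\{\G\le\lambda\}-z)$ converge
locally in measure. The limit is the empty set, a half-plane, the whole plane, or
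an ellipse of $\mathcal E(z_0)$.

{\rm(ii)} If $z_0\notin Z$, the limit is not an ellipse. Moreover, there is a
fixed disc centred at $z_0$ in which $\G$ has no critical point when $\eps$ is
small.
\end{theorem}

\begin{proof}
By \eqref{micro}, the rescaled set is defined in each fixed disc by
\[
q_z(y)+b\cdot y+c+\mathcal R(y)\le0,\qquad
b=4\nu\nabla\G(z)/\eps,\quad c=4\nu(\G(z)-\lambda)/\eps^2 .
\]
Divide by $1+|b|+|c|$. Along a subsequence, the left side converges locally
uniformly to a nonzero polynomial $P=\beta q_{z_0}+b'\cdot y+c'$ with $\beta\ge0$.
The zero set of $P$ is negligible, so the indicator functions converge almost
everywhere to that of $\{P<0\}$. This proves (i).

If $z_0\notin Z$, then \eqref{macro} shows that $|b|$ is of order $1/(\eps L)$,
so $\beta=0$. Also $|\nabla_xk(x,z)|$ is bounded below for $x$ and $z$ near
$z_0$, and \eqref{macro} gives the last assertion.
\end{proof}

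So, for almost every position, the minimum of $\G$ stays at a distance of order
one from the obstacle. In \cite{HMH} a reconstruction is assessed by the relative
area of the symmetric difference. Its value at the best level is
\[
\mathrm{Err}(K)=\inf_{\lambda\in\R}\frac{|\{\G\le\lambda\}\,\triangle\,K|}{|K|}\le1,
\]
where the value $1$ corresponds to returning the empty set.

\begin{corollary}\label{third}
In Theorem \ref{ellipse} let $K=z+\eps\omega$, where $\omega$ is a fixed compact
set of positive area. If $z_0\notin Z$, then $\mathrm{Err}(K)\to1$. In all cases
\[
\liminf\mathrm{Err}(K)\ge
\inf_{\mathsf E\in\mathcal E(z_0)}\frac{|\mathsf E\,\triangle\,\omega|}{|\omega|}.
\]
The right side is positive unless $\omega$ belongs to $\mathcal E(z_0)$ up to a
null set. It equals $1/3$ when $\omega$ is a disc.
\end{corollary}

\begin{proof}
The first two assertions follow from Theorem \ref{ellipse} and Fatou's lemma,
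because a limit set of infinite area gives an infinite error. If the infimum is
zero, a minimizing sequence of ellipses is bounded, and a subsequence converges
to an ellipse that equals $\omega$ up to a null set.

Let $\omega$ be the unit disc. The overlap of two centrally symmetric convex sets
is largest when they are concentric \cite{An}. So let $\mathsf E$ have boundary
$(\sqrt3\,s\cos\theta,\ s\sin\theta)$. Such a point lies outside $\omega$ when
$s^2(2+\cos2\theta)>1$. If $\mu(s)$ is the proportion of these $\theta$, the
derivative of $|\mathsf E\triangle\omega|$ with respect to $|\mathsf E|$ is
$2\mu(s)-1$. As $\mu$ is nondecreasing, the minimum is at $s^2=\frac12$. The two
curves then cross at $(\pm\frac{\sqrt3}2,\pm\frac12)$. The set
$\mathsf E\cap\omega$ consists of two circular sectors of total area $\pi/3$ and
two elliptic sectors of total area $|\mathsf E|/2$. Hence
\[
|\mathsf E\triangle\omega|=\pi+|\mathsf E|-2\big(\pi/3+|\mathsf E|/2\big)=\pi/3 .
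\qedhere
\]
\end{proof}

Conversely, near a nondegenerate point of $Z$ some nearly elliptical obstacles
are reproduced exactly.

\begin{theorem}\label{exact}
Let $z_0\in Z$ be interior to $Q$, with $\psi_0(z_0)\ne0$ and
$\nabla^2\kappa(z_0)$ invertible. For every small $\eps$ there are
$z=z_0+O(1/L)$ and $K\in\Ob(z,\eps)$ such that $K$ is a connected component of a
sublevel set of its own topological gradient.
\end{theorem}

\begin{proof}
Put $c=|\psi_0(z_0)|^2/4$. Let $\varrho_0$ be the radial function of the ellipse
$\{q_{z_0}\le c\}$, whose major semi-axis is $\frac12$. For small $\tau>0$
consider the compact convex set
\[
\mathcal C=\overline B(z_0,\tau)\times\{\varrho\in C(\mathbb S^1):\
|\varrho-\varrho_0|\le\varrho_0/2,\
\operatorname{Lip}\varrho\le1+\operatorname{Lip}\varrho_0\}.
\]
For $(z,\varrho)\in\mathcal C$ let $\G$ and $\mathcal R$ correspond to the
obstacle $K=K(z,\eps\varrho)\in\Ob(z,\eps)$. Put
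\[
z'=z+\frac L{4\pi\nu}\,[\nabla^2\kappa(z_0)]^{-1}\nabla\G(z).
\]
By \eqref{macro}, $z'=z_0+O(|z-z_0|^2+1/L)$. By \eqref{micro}, $q_z+\mathcal R$
is within $O(\tau+1/L)$ of $q_{z_0}$ in $C^1(\overline B(0,1))$. By the implicit
function theorem, the set $\{|y|\le1:\ q_z+\mathcal R\le c\}$ is star-shaped,
with a radial function $\varrho'$ that is $C^1$-close to $\varrho_0$.

Choose first $\tau$ and then $\eps$ small. The map
$(z,\varrho)\mapsto(z',\varrho')$ then sends $\mathcal C$ into itself. It is
continuous by Lemmas \ref{cont} and \ref{kern}(a), so Schauder's theorem gives a
fixed point. There we have $z=z_0+O(1/L)$ and $\nabla\G(z)=0$. By \eqref{micro},
$K$ is the intersection of a sublevel set of $\G$ with $\overline B(z,\eps)$.
Since $K\subset\overline B(z,3\eps/4)$, it is a component of that sublevel set.
\end{proof}

\begin{remark}
If $\Omega$ and $\Gamma$ are symmetric about a point, and $\psi_0$ is even or odd
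about it, then $\kappa$ is even and that point belongs to $Z$. A test with the
obstacle at such a centre of symmetry therefore avoids the generic case
of Theorem \ref{ellipse}(ii).
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Reconstruction from noisy data}\label{s5}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We now corrupt the measurement by Gaussian white noise of level $\delta>0$. Thus
we observe
\[
\langle\psi_0-\psi^d,v\rangle=\langle u_K,v\rangle+\delta W(v)\qquad(v\in L^2(\Omega)),
\]
where $W$ is a centred Gaussian process with
$\mathbb E\,W(v)W(v')=\langle v,v'\rangle$. This is the usual continuum model of
independent errors on a fine grid, with $\delta$ equal to the mesh size times the
standard deviation. The adjoint state is
\[
\vartheta_0(x)=-2G_x^*u_K-2\delta\,\xi(x),\qquad\text{where }\ \xi(x)\cdot F=W(G_xF).
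\]

We use the following consequence of Dudley's entropy bound
\cite[Section 2.2]{VW}. Suppose that $v_\eta\in L^2(\Omega)$ is indexed by a subset
of a fixed disc in $\R^2$, with $\|v_\eta-v_{\eta'}\|\le C|\eta-\eta'|^{1/2}$ and
$\|v_\eta\|\le\beta$. Then $W(v_\eta)$ has a continuous version, and
\begin{equation}\label{dudley}
\mathbb E\sup_\eta|W(v_\eta)|\le C'm(\beta).
\end{equation}
By \eqref{incr} and \eqref{mod}, this applies to
$v_\eta=(G_{z+s\eta}-G_z)F/m(s)$ with $|F|=1$ and $|\eta|\le1$. So $\xi$ is
continuous on $Q$, and
\begin{equation}\label{xi}
\mathbb E\sup_{x\in Q,\ |x-z|\le s}|\xi(x)-\xi(z)|\le Cm(s),\qquad
\mathbb E\sup_Q|\xi|\le C .
\end{equation}

The matrices $N(x,x)$ depend neither on the data nor on $g$, and can be computed
in advance. We use them as follows.

\medskip
\noindent\textbf{Normalized one-shot algorithm.}
\begin{itemize}
\item Compute $\psi_0$ and $\vartheta_0$.
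\item Let $\hat z$ be a (measurably chosen) maximum point on $Q$ of
$\mathcal I(x)=\vartheta_0(x)\cdot N(x,x)^{-1}\vartheta_0(x)$.
\item Put $\hat F=-\frac12N(\hat z,\hat z)^{-1}\vartheta_0(\hat z)$ and
$\hat L=4\pi\nu|\psi_0(\hat z)|/|\hat F|$. Return the position $\hat z$ and the
size $\exp(-\hat L)$.
\end{itemize}

In the rest of this section, $z_0$ is an interior point of $Q$ with
$\psi_0(z_0)\ne0$. Limits are taken along arbitrary sequences $\eps\to0$,
$z\to z_0$, $K\in\Ob(z,\eps)$ and $\delta>0$. The symbols $O_P$ and $o_P$ denote
bounds in probability. When $\delta L\to0$ we put
\[
t=\delta L,\qquad r=\frac t{\sqrt{\log(1/t)}},\qquad J=\pi M(\psi_0(z_0)).
\]
Then $m(r)/t\to1$. By \eqref{mod}, the conditions $\delta\gg\eps/\sqrt L$,
$m(\eps)=o(t)$ and $\eps=o(r)$ are equivalent.

\subsection{Recovery of the position and the size}

\begin{theorem}\label{upper}
Assume that $\delta L\to0$.

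{\rm(i)} The statistic $\delta^{-2}\max_Q\mathcal I$ tends to infinity in
probability. In the absence of an obstacle it is $O_P(1)$.

{\rm(ii)} We have $|\hat z-z|=O_P(\eps+r)$ and $\hat L-L=O_P(1+\delta L^2)$.

{\rm(iii)} If moreover $\delta\gg\eps/\sqrt L$, then $(\hat z-z)/r$ converges in
law to $\mathcal N(0,J^{-1})$. With the first axis along $\psi_0(z_0)$,
\[
J^{-1}=\frac1{\pi|\psi_0(z_0)|^2}\begin{pmatrix}1&0\\0&1/3\end{pmatrix}.
\]
\end{theorem}

\begin{proof}
Part (i) follows from \eqref{xi}, since $|G_z^*u_K|\ge c/L$ by \eqref{drag} and
\eqref{point}.

Put $F_*=LF_K$ and $b=Lu_K-G_zF_*$. By Lemma \ref{force},
$F_*=4\pi\nu\psi_0(z)+O(1/L)$ and $\|b\|\le Cm(\eps)$. For fixed $x$, the maximum
over $F$ of
\[
2\langle\psi_0-\psi^d,G_xF\rangle-\|G_xF\|^2
\]
is $\mathcal I(x)/4$, attained at $F=-\frac12N(x,x)^{-1}\vartheta_0(x)$. So
$(\hat z,\hat F)$ maximizes this expression over $Q\times\R^2$. Equivalently,
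$\hat z$ and $\hat\phi=L\hat F-F_*$ maximize
\[
\mathcal L(x,\phi)=2\langle b,D\rangle+2tW(D)-\|D\|^2,\qquad
D=D(x,\phi)=G_x(F_*+\phi)-G_zF_* .
\]

\emph{Step 1: coercivity.} We claim that
\begin{equation}\label{coerc}
\|D(x,\phi)\|\ge c\,\big(m(|x-z|)+|\phi|\big)\qquad(x\in Q,\ \phi\in\R^2).
\end{equation}
Write $D=(G_x-G_z)(F_*+\phi)+G_z\phi$, and suppose first that $|x-z|$ and $|\phi|$
are small. By \eqref{incr}, the two terms have norms at least $c\,m(|x-z|)$ and
$c|\phi|$. Their scalar product is $O(|x-z||\phi|)$ because $N$ is locally
Lipschitz. As $s=o(m(s))$, \eqref{coerc} follows in this range. For large
$|\phi|$ we have $\|D\|\ge c|\phi|-C$. In the remaining compact range $D$ is
continuous and does not vanish. All bounds are uniform for $(z,F_*)$ near
$(z_0,4\pi\nu\psi_0(z_0))$.

\emph{Step 2: the rates.} We have
$W(D)=(\xi(x)-\xi(z))\cdot F_*+\xi(x)\cdot\phi$. By \eqref{coerc} and \eqref{xi},
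\[
\mathbb E\sup_{\|D\|\le s}|W(D)|\le Cs\qquad(s>0).
\]
Let $\hat D=D(\hat z,\hat\phi)$. Since
$\mathcal L(\hat z,\hat\phi)\ge\mathcal L(z,0)=0$, either $\|\hat D\|\le4\|b\|$ or
$\|\hat D\|^2\le4tW(\hat D)$. By Markov's inequality, the probability that the
latter holds with $2^jRt<\|\hat D\|\le2^{j+1}Rt$ is at most $C2^{-j}/R$. Summing
over $j\ge0$ and using \eqref{coerc}, we get
\begin{equation}\label{rate}
m(|\hat z-z|)+|\hat\phi|=O_P(t+m(\eps)).
\end{equation}
As $t+m(\eps)\le Cm(r+\eps)$, \eqref{mod} gives $|\hat z-z|=O_P(r+\eps)$. Also
\[
\frac{\hat L}L=\frac{4\pi\nu|\psi_0(\hat z)|}{|F_*+\hat\phi|}=1+O_P(1/L+t).
\]
This proves (ii).

\emph{Step 3: linearization.} Put $A_\eta=t^{-1}(G_{z+r\eta}-G_z)F_*$. By
\eqref{incr},
\[
\|A_\eta-A_{\eta'}\|^2\to(\eta-\eta')\cdot J(\eta-\eta')
\]
uniformly on bounded sets. Since $A_0=0$, polarization gives
$\langle A_\eta,A_{\eta'}\rangle\to\eta\cdot J\eta'$. Consequently
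\[
v_\eta=A_\eta-\eta_1A_{(1,0)}-\eta_2A_{(0,1)}
\]
tends to zero in $L^2(\Omega)$, uniformly on bounded sets. By \eqref{incr} and
\eqref{mod}, $v_\eta$ is uniformly H\"older continuous with exponent $\frac12$ on
bounded sets. So \eqref{dudley} gives, uniformly for bounded $\eta$,
\begin{equation}\label{lin}
W(A_\eta)=\eta\cdot\zeta+o_P(1),\qquad \|A_\eta\|^2=\eta\cdot J\eta+o(1),
\end{equation}
where $\zeta=(W(A_{(1,0)}),W(A_{(0,1)}))$ converges in law to $\mathcal N(0,J)$.

\emph{Step 4: the limit law.} Assume $\delta\gg\eps/\sqrt L$, so that
$\|b\|=o(t)$. We have $D(z+r\eta,t\phi)=t(A_\eta+G_{z+r\eta}\phi)$. Since $N$ is
locally Lipschitz, $\langle A_\eta,G_{z+r\eta}\phi\rangle=O(r/t)=o(1)$. Hence,
uniformly for bounded $(\eta,\phi)$,
\[
t^{-2}\mathcal L(z+r\eta,t\phi)
=2\eta\cdot\zeta-\eta\cdot J\eta+2\phi\cdot\xi(z)-\phi\cdot N(z,z)\phi+o_P(1).
\]
The maximum point of the left side is $O_P(1)$ by \eqref{rate}. The quadratic
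function on the right is uniformly concave, and its maximum point
$(J^{-1}\zeta,\,N(z,z)^{-1}\xi(z))$ is also $O_P(1)$. Comparing the values at the
two points gives $(\hat z-z)/r=J^{-1}\zeta+o_P(1)$.
\end{proof}

\subsection{Optimality of the algorithm}
By the Cameron--Martin formula, the log-likelihood ratio of an obstacle $K'$
against the true obstacle $K$ is
\begin{equation}\label{CM}
W(v)-\tfrac12\|v\|^2,\qquad v=(u_{K'}-u_K)/\delta .
\end{equation}
If $\|v\|\to0$, the total variation distance between the two laws of the data
tends to zero. We then call $K$ and $K'$ \emph{indistinguishable}.

A \emph{loss} is a function $\ell:\R^2\to[0,\infty)$ whose sublevel sets are
closed, convex and symmetric about the origin. We use the H\'ajek--Le Cam local
asymptotic minimax theorem \cite[Theorem 3.11.5]{VW} in the following form.
Suppose that a sequence of experiments $(P_\eta)_{\eta\in\R^2}$ satisfies, under
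$P_0$ and for each $\eta$,
\begin{equation}\label{LAN}
\log\frac{dP_\eta}{dP_0}=\eta\cdot\zeta-\tfrac12\eta\cdot J\eta+o_P(1),
\end{equation}
where $J$ is positive definite and $\zeta\to\mathcal N(0,J)$ in law. Then, for
every loss and all estimators $\tilde\eta$,
\[
\sup_{H}\ \liminf\ \max_{\eta\in H}\mathbb E_\eta\,\ell(\tilde\eta-\eta)
\ge\int\ell\,d\mathcal N(0,J^{-1}),
\]
where $H$ runs over the finite subsets of $\R^2$.

\begin{theorem}\label{lower}
{\rm(i)} If $\delta L\to\infty$, then $K$ is indistinguishable from the empty set.

{\rm(ii)} If $1\le s\le L$ and $s=o(\delta L^2)$, then the discs
$\overline B(z,\eps)$ and $\overline B(z,\mathrm e^{-s}\eps)$ are
indistinguishable.

{\rm(iii)} Let $\eps/\sqrt L\ll\delta\ll1/L$, and let $\mathbb E_\eta$ refer to the
obstacle $K+r\eta$. For every loss $\ell$ and all estimators $\tilde z$, which
may depend on $K$, $z$, $\eps$ and $\delta$,
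\[
\sup_{H\ \rm finite}\ \liminf\ \max_{\eta\in H}\
\mathbb E_\eta\,\ell\Big(\frac{\tilde z-(z+r\eta)}r\Big)
\ge\int\ell\,d\mathcal N(0,J^{-1}).
\]
For every bounded continuous loss, $\tilde z=\hat z$ gives equality.
\end{theorem}

\begin{proof}
By \eqref{drag} and \eqref{point}, $\|u_K\|\le C/L$, and the disturbances caused
by the two discs differ by at most $Cs/L^2$ in norm. This proves (i) and (ii).

For (iii), \eqref{point} and Lemma \ref{transl} give
\[
\Big\|\frac{u_{K+r\eta}-u_K}\delta-A_\eta\Big\|
\le\frac C\delta\Big(\frac{r|\eta|}L+\frac\eps{\sqrt L}\Big)\longrightarrow0,
\]
because $r/(\delta L)=r/t\to0$. Now \eqref{CM} and \eqref{lin} give \eqref{LAN},
and the lower bound follows. Equality for $\hat z$ follows from Theorem
\ref{upper}(iii), applied to $K+r\eta\in\Ob(z+r\eta,\eps)$.
\end{proof}

\subsection{Recovery of the shape}
It remains to find the noise level below which the shape can be seen. Put
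$s=\max\{(\delta L/\eps)^{1/3},1/L\}$, and tile the plane by squares of side
$s\eps$. Let $\hat K$ be the union of those squares in $\Omega$ that meet
$B(\hat z,\eps/s)$ and on which the mean of $\psi^d$ has modulus at most $s/L$.
This estimator uses the scale $\eps$, but not the position or the shape.

\begin{theorem}\label{shape}
{\rm(i)} Let $\omega$ be a nonempty bounded open set with $|\partial\omega|=0$
and with $\R^2\setminus\overline\omega$ connected. Suppose that the sets
$\eps^{-1}(K-z)$ eventually contain each compact subset of $\omega$ and avoid each
compact subset of $\R^2\setminus\overline\omega$. If $\delta\ll\eps/L$, then
$|\hat K\triangle K|/|K|\to0$ in probability.

{\rm(ii)} If $\delta\gg\eps/L$, there are indistinguishable obstacles
$K^\pm=z+\eps\omega^\pm\in\Ob(z,\eps)$ with $|K^+\triangle K^-|\ge c\,\eps^2$. The
sets $\omega^\pm$ belong to a fixed compact family of smooth convex sets.
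\end{theorem}

\begin{proof}
(i) We have $s\to0$, and $\hat z-z=O_P(\eps)$ by Theorem \ref{upper}. With
probability tending to one, the squares that meet $B(\hat z,\eps/s)$ therefore
cover $K$ and lie in $B(z,2\eps/s)$. This disc contains $O(s^{-4})$ squares. On
each of them, the components of the mean of the noise have standard deviation
$\delta/(s\eps)\le s^2/L$. By a union bound, with probability tending to one all
these means have modulus at most $s/L$. On the intersection of the two events,
every square inside $K$ is selected, and the mean of $L\psi_K$ on every selected
square has modulus at most $2s$.

Put $V_\eps(y)=L\psi_K(z+\eps y)$. By Lemma \ref{force} and \eqref{Sf}, $V_\eps$
is bounded in $H^1_{\rm loc}(\R^2)$, and
\[
V_\eps(y)=\psi_0(z)\log|y|+O(1)\qquad(3\le|y|\le2L).
\]
So the selected squares lie in $B(z,R\eps)$ for a fixed $R$. Along a subsequence,
$V_\eps\to V$ in $L^2_{\rm loc}$. The piecewise constant function formed by the
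means of $V_\eps$ on the rescaled squares has the same limit. In the connected
set $\R^2\setminus\overline\omega$, the field $V$ is biharmonic and unbounded. It
is therefore nonzero almost everywhere in that set. Hence the rescaled area
selected outside $\overline\omega$ tends to zero. Each compact subset of $\omega$
is eventually covered by selected squares. The subsequence can be extracted from
any given one, so (i) follows.

(ii) Let $\mathcal S$ be a small sphere centred at $0$ in the seven-dimensional
space of real trigonometric polynomials of degree at most $3$. For
$P\in\mathcal S$, the obstacle $K_P=K(z,\eps(\frac12+P))$ is smooth and convex, and
\[
|K_P\triangle K_{-P}|=\eps^2\int_{\mathbb S^1}|P|\ge c\,\eps^2 .
\]
Write $u_{K_P}=Sf_P+w_P$ as in Lemma \ref{force}. By that lemma and Lemma
\ref{cont}, the map
\[
\mathcal S\ni P\longmapsto\Big(\int f_P,\ \int f_P(y)\otimes(y-z)\,dy\Big)\in\R^6
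\]
is continuous. By the Borsuk--Ulam theorem it takes equal values at some pair
$\pm P$. The moments of order $0$ and $1$ of $f=f_P-f_{-P}$ then vanish. Lemma
\ref{kern}(a) and Taylor's formula, together with \eqref{logint} near $z$, give
\[
|E_1*f(x)|\le\frac{C\eps^2}{L(\eps+|x-z|)^2}\quad(x\in\Omega),\qquad
\|Sf-E_1*f\|\le\frac{C\eps^2}L .
\]
Since $\|w_{\pm P}\|\le C\eps/L$, we obtain
$\|u_{K_P}-u_{K_{-P}}\|\le C\eps/L=o(\delta)$. Take $K^\pm=K_{\pm P}$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Concluding remarks}\label{s6}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
For a small obstacle, the level sets of $\psi_0\cdot\vartheta_0$ lose the shape
and, for almost every position, the location. The adjoint state itself retains
the location and the size, and a pointwise normalization extracts them with
optimal accuracy. The ratio $\sqrt3$ appears in both results for one reason: the
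singular part of the kernel of $S^2$ is a multiple of $M(h)\log|h|$.

All our statements are asymptotic, and we have made no numerical experiments. The
remainder in \eqref{micro} is $O(1/L)$, so the theorems give no quantitative
prediction for the moderate sizes tested in \cite{HMH}. We have not treated
obstacles at a zero of $\psi_0$, where the leading term of \eqref{drag} vanishes.
Measurements confined to a subdomain away from the obstacle are also left open.
In that case the logarithm in \eqref{incr} is absent, and we expect different
critical levels for the position and the shape.

\end{document}
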